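# The resolution limit of ANOVATS: The asymptotic size of a subsampling test at every significance level

Claude

*Autonomous unpublished manuscript*

**Abstract.** ANOVATS is a subsampling test for equal means of several time series, designed for marine surveys. Its use for clustering and multiple testing calls for small significance levels, which fixed-level theory does not cover. We consider a fixed number of groups whose errors are stationary and geometrically mixing, with all moments and a nondegenerate long-run variance. The series have length $n$, and the block length $b=o(n)$ is at least a power of $n$. We prove that under the null hypothesis, uniformly in $\varphi\in[0,1]$,
$$
{\rm P}(p_n\le\varphi)\sim{\rm E}\Big(\sqrt\varphi+\xi\sqrt{\tfrac{b}{n\log(n/b)}}\Big)_+^2,\qquad \xi\sim N(0,1).
$$
The type I error therefore stops decreasing at $b/\{2n\log(n/b)\}$, whatever the number of groups, the spectrum or the error distribution. If the block length is chosen from the data in $[b,\beta n]$ with $\beta<1/2$, the smallest attainable type I error is asymptotically $b/\{n\log^2(n/b)\}$. For a positive definite long-run covariance and vanishing levels, we also find the asymptotic error probability of the post hoc clustering. Finally, we recalibrate the $p$-value so that it is asymptotically valid uniformly over all levels.

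**Keywords:** clustering, coverage bound, homogeneity test, sojourn time, subsampling.

## 1. Introduction

Marine surveys record the biomass of many species in several areas, and ecosystem assessments ask which areas differ. Goto et al. (2025) proposed ANOVATS for this purpose. It compares the between-area sum of squares with the same quantity computed on each window of $b$ consecutive time points. The $p$-value is the proportion of windows that give a larger value, so no spectral density has to be estimated. They show that the test has asymptotically correct size at a fixed level, and they apply it repeatedly to cluster the areas.

Small levels arise quickly in this setting. To make the clustering consistent, Goto et al. (2025, Remark 2.3) let the level tend to zero, and they allow it to do so exponentially fast. Screening many species requires a multiplicity correction. Moreover, every rejection in their worked examples has a $p$-value of exactly zero. A fixed-level limit theorem does not say how much evidence such a value carries.

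The first-order theory of subsampling tests is given by Politis, Romano and Wolf (1999) and Berg, McMurry and Politis (2010). Shao and Politis (2013) derived the limit law of the $p$-value when $b/n$ is fixed. The closest work to ours is Huang and Shao (2016). They observed that this law has an atom at zero, which bounds the coverage of subsampling confidence sets. They expressed the bound through Brownian motion, evaluated it by simulation, and found it sensitive to dimension and serial dependence. For Monte Carlo tests the corresponding defect has a simple correction (Phipson and Smyth, 2010). That correction relies on exchangeability, which overlapping windows lack.

We determine the whole null distribution of the ANOVATS $p$-value in closed form, with vanishing *relative* error and including the atom at zero. Under the assumptions of Section 2.1, the answer depends only on $b/n$. We then show that choosing among longer blocks, or combining them, gains only a logarithmic factor, and we find the sharp constant.

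The proofs use ideas from Gaussian extreme value theory: the local analysis of Pickands (1969), the double-sum method (Piterbarg, 1996) and the sojourn theory of Berman (1992). Explicit sojourn constants appear in Dębicki, Liu and Michna (2018). Maxima of scalar Gaussian increments over all window lengths were treated by Siegmund and Venkatraman (1995) and Kabluchko (2007). We need versions of these results for an arbitrary seminorm, with bounds that can be integrated over the random threshold set by the full sample. We prove these versions and transfer them to mixing data.

Section 2 states the results and the recalibrated procedure. Section 3 gives examples, two of which show that our added assumptions are needed. Section 4 concludes. The theorems are proved in the Appendix.

## 2. Statistical methodology

### 2.1. Size of the ANOVATS method

The observations follow the one-way model
$$
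z_{it}=\mu+\psi_i+e_{it}\in\mathbb R^p,\qquad i=1,\dots,a,\quad t=1,\dots,n,
$$
with $\sum_i\psi_i=0$. We test $H_0:\psi_1=\dots=\psi_a$ against its negation $H_1$. Throughout, $a$, $p$, the effects and the law of the errors are fixed as $n\to\infty$.

Stack the groups into vectors $z_t,e_t,\psi\in\mathbb R^r$, where $r=ap$. Let $\Pi$ be the orthogonal projection that subtracts the average over groups, and let $\Sigma=\sum_{k\in\mathbb Z}{\rm E}\,e_0e_k^\top$. The statistics and the $p$-value of Goto et al. (2025) are
$$
T_n=\frac1n\Big|\Pi\sum_{j=1}^nz_j\Big|^2,\qquad
T_{n,\ell,t}=\frac{1}{\ell(1-\ell/n)}\Big|\Pi\sum_{j=t}^{t+\ell-1}z_j\Big|^2,
$$
$$
p_n=\frac1{n-b+1}\sum_{t=1}^{n-b+1}\mathbb I\{T_{n,b,t}>T_n\}.
$$
ANOVATS at level $\varphi>0$ rejects $H_0$ if $p_n<\varphi$.

**Assumption 2.1.**

(i) The process $\{e_t\}$ is centered and strictly stationary, and its strong mixing coefficients satisfy $\alpha(k)\le C_\alpha\rho^k$ for some $\rho\in(0,1)$.

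(ii) All moments of $e_0$ are finite.

(iii) $\Pi\Sigma\Pi\neq0$.

**Assumption 2.2.** We have $b/n\to0$, and $b\ge n^\epsilon$ for some $\epsilon\in(0,1)$ and all large $n$.

Conditions (i) and (ii) are those of Goto et al. (2025). Condition (iii) says that the null limit of $T_n$ is not identically zero. Their recommended block length $b=\lfloor2.5n^{1/3}\rfloor$ satisfies Assumption 2.2.

Let $\xi$ be a standard normal variable with distribution function $\Phi$, and define
$$
\tau_n=\frac{b}{n\log(n/b)},\qquad G_n(\varphi)={\rm E}\big(\sqrt\varphi+\sqrt{\tau_n}\,\xi\big)_+^2 .
$$
Explicitly,
$$
G_n(\varphi)=(\varphi+\tau_n)\,\Phi\big(\sqrt{\varphi/\tau_n}\big)+\sqrt{\varphi\tau_n}\;\Phi'\big(\sqrt{\varphi/\tau_n}\big).
$$
We say that events hold *with overwhelming probability* (w.o.p.) if their probability is $1-O(n^{-A})$ for every $A$.

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2. Under $H_0$,*
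$$
\sup_{0\le\varphi\le1}\left|\frac{{\rm P}(p_n\le\varphi)}{G_n(\varphi)}-1\right|\to0. \tag{1}
$$
*In particular,*
$$
{\rm P}(p_n=0)\sim\frac{b}{2n\log(n/b)}.
$$
*Under $H_1$, $p_n=0$ w.o.p.*

Taking left limits shows that (1) also holds for ${\rm P}(p_n<\varphi)$ with $0<\varphi\le1$. Note that
$$
G_n(0)=\tau_n/2,\qquad \varphi<G_n(\varphi)\le\varphi+\tau_n,\qquad G_n(\varphi)\ge(\varphi+\tau_n)/2. \tag{2}
$$
The ratio $G_n(\varphi)/\varphi$ depends only on $\varphi/\tau_n$. Hence the size is asymptotic to the nominal level $\varphi_n$ if and only if $\varphi_n/\tau_n\to\infty$.

**Remark 2.1.** Goto et al. (2025, Remark 2.3) state that both error probabilities vanish when $n^{a/2-1}e^{-n/2}\ll\varphi_n\ll1$. By Theorem 2.1, under our assumptions every positive sequence $\varphi_n\to0$ has this property. However, nothing is gained once $\varphi_n\ll\tau_n$. With the recommended block length, the type I error at all such levels is asymptotic to
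$$
\frac{15}{8\,n^{2/3}\log n}.
$$

**Remark 2.2.** The proof of (1) applies with $|\Pi\,\cdot|$ replaced by any seminorm that vanishes on the null means but not on the whole range of $\Sigma$. This includes range and maximum statistics. It also applies if the factor $1-b/n$ is omitted or the windows are centered at the full-sample mean, since these changes are absorbed by the tolerance $\omega$ in Section A.4. Thus the coverage bound of Huang and Shao (2016) for a mean is $1-\{1+o(1)\}\tau_n/2$ in every fixed dimension.

### 2.2. Other choices of the block length

One may try to lower the floor by selecting the block length from the data or by using several lengths together. Fix $\beta\in(0,1/2)$ and consider the indicators
$$
\mathbb I\{T_{n,\ell,t}>T_n\},\qquad b\le\ell\le\beta n,\quad1\le t\le n-\ell+1. \tag{3}
$$
A *comparison test* is any test, possibly randomized, that uses the data only through (3). Every way of combining the $p$-values of these block lengths is a comparison test. Let $\Omega_n$ be the event that all the indicators vanish.

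The restriction $\beta<1/2$ is natural. Under $H_1$ the ratio $T_{n,\ell,t}/T_n$ is close to $\ell/(n-\ell)$, so longer windows exceed $T_n$ even when the means differ.

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2. Under $H_1$, $\Omega_n$ holds w.o.p. Under $H_0$,*
$$
{\rm P}(\Omega_n)\sim\frac{b}{n\log^2(n/b)}. \tag{4}
$$
*Consequently, the type I error is at least $\{1+o(1)\}\,b/\{n\log^2(n/b)\}$ for*

*(a) ANOVATS at any positive level, with any data-dependent block length in $[b,\beta n]$;*

*(b) any comparison test that is consistent against at least one alternative satisfying Assumption 2.1.*

*Each class contains a consistent test that attains this bound.*

The bound holds for each null process separately. It is not only a worst-case statement.

**Remark 2.3.** Very short blocks do not remove the floor. For i.i.d. Gaussian errors, the lower bound in (4) holds for every $b\ge1$ with $b/n\to0$ (Section A.5). For such errors, every rule that selects a block length in $[1,\beta n]$ has type I error at least $\{1+o(1)\}/(n\log^2n)$.

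**Remark 2.4.** The floor comes from discarding the amount by which $T_n$ exceeds the window statistics. Suppose in addition that $b\le n^{1-\epsilon}$. Then the rule that rejects when $T_n>\sqrt{n/b}\,\max_tT_{n,b,t}$ is correct w.o.p. under both hypotheses (Section A.4).

### 2.3. Post-ANOVATS procedures

Let $p=1$. The post hoc procedure of Goto et al. (2025) first tests all areas together. After a rejection it sorts the sample means, cuts at the largest gap, and repeats on both parts. It stops on single areas and on sets that are not rejected. A *true cluster* is a maximal set of areas with equal $\psi_i$.

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2, with $p=1$ and $\Sigma$ positive definite. Suppose that exactly $k\ge1$ true clusters contain two or more areas. If the procedure is run at level $\varphi_n>0$ with $\varphi_n\to0$, then*
$$
{\rm P}(\text{the output is not the partition into true clusters})\sim k\,G_n(\varphi_n).
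$$

The smallest error probability over all such levels is therefore asymptotic to $kb/\{2n\log(n/b)\}$. It does not depend on how far apart the clusters are.

### 2.4. Analyzing procedure

Theorem 2.1 leads to the following modification of ANOVATS.

**Step 1 (Subsampling).** Compute $p_n$.

**Step 2 (Recalibration).** Report $p_n^*=\min\{1,G_n(p_n)\}$.

**Step 3 (Decision).** Reject $H_0$ at level $\varphi$ if $p_n^*\le\varphi$.

Nothing further is estimated. The function $G_n$ is continuous and strictly increasing, so under $H_0$ and the assumptions of Theorem 2.1,
$$
\sup_{\tau_n/2\le\varphi\le1}\left|\frac{{\rm P}(p_n^*\le\varphi)}{\varphi}-1\right|\to0,\qquad {\rm P}(p_n^*<\tau_n/2)=0. \tag{5}
$$

No monotone correction is asymptotically smaller. Indeed, let $g_n:[0,1]\to[0,1]$ be nondecreasing, with ${\rm P}\{g_n(p_n)\le\varphi\}\le\{1+o(1)\}\varphi$ uniformly in $\varphi$. Taking $\varphi=g_n(x)$ and using (1) gives $g_n(x)\ge\{1+o(1)\}G_n(x)$ uniformly in $x$.

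## 3. Demonstration examples

**1. Inflation of the size.** The limiting ratio of the size to the nominal level is as follows.

| $\varphi/\tau_n$ | 0.01 | 0.25 | 1 | 4 |
|---|---|---|---|---|
| $G_n(\varphi)/\varphi$ | 58.5 | 4.16 | 1.92 | 1.25 |

**2. Many species.** Take $m$ independent copies of a null model as in Theorem 2.1, and test each at the Bonferroni level $\varphi/m$. If $m\tau_n\to\lambda\in(0,\infty)$, then by (1) the familywise error rate tends to
$$
1-\exp\big\{-{\rm E}(\sqrt\varphi+\sqrt\lambda\,\xi)_+^2\big\}.
$$
It tends to one if $m\tau_n\to\infty$. With $p_n^*$ in place of $p_n$, it is at most $\varphi+o(1)$ for every $m$, by (5).

In the next two examples $a=2$, $p=1$, $H_0$ holds and $e_{1t}=-e_{2t}=u_t/\sqrt2$. Then $T_n=(\sum_tu_t)^2/n$.

**3. The lower bound on $b$ is necessary for (1).** Suppose that $b/n\to0$ but Assumption 2.2 fails. Choose sample sizes $n_j\ge4^j$ along which $b=n_j^{o(1)}$ and $x_j=\sqrt b\log n_j$ is strictly increasing. Let the $u_t$ be i.i.d. and symmetric, with ${\rm P}(|u_t|=x_j)=n_j^{-1/2}$ and the remaining mass at zero. All moments are finite because $x_j=n_j^{o(1)}$, so Assumption 2.1 holds.

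Let $n=n_j$. By symmetry, a sum of $b$ terms has modulus at least $x_j$ with probability at least $n^{-1/2}/2$. There are $n^{1-o(1)}$ disjoint windows, so $\max_tT_{n,b,t}\ge\log^2n$ w.o.p. On the other hand, $T_n<\log^2n$ w.o.p. by Lemma A.1. Along $n_j$ we therefore have ${\rm P}(p_n=0)=O(n^{-A})$ for every $A$, and (1) fails.

**4. Nondegeneracy cannot be dropped.** Let $u_t=\eta_t-\eta_{t-1}$, where the $\eta_t$ are i.i.d. Bernoulli variables with mean $0.01$. Conditions (i) and (ii) hold. We have $T_{n,b,t}=0$ unless $\eta_{t-1}=1$ or $\eta_{t+b-1}=1$, so $p_n\le0.02+o_p(1)$. The size at level $0.05$ thus tends to one. A condition such as (iii) is therefore also needed in Theorem 2.1 of Goto et al. (2025).

## 4. Conclusion

Under Assumptions 2.1 and 2.2, an ANOVATS $p$-value of zero corresponds asymptotically to a true $p$-value of $b/\{2n\log(n/b)\}$. The same quantity limits the accuracy of the post hoc clustering. Using all block lengths between $b$ and $\beta n$ lowers it by the factor $\frac12\log(n/b)$ and no more.

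These statements are asymptotic. We give no rate of convergence, and the formulas should not be read as numerical approximations for series as short as $n=15$.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We write
$$
L=n/b,\qquad \delta=\frac{\tau_n}{2}=\frac1{2L\log L},\qquad\omega=\frac1{\log L}.
$$

### A.1. Reduction to Brownian motion

For a finite set $J$ of integers, let $S(J)=\sum_{t\in J}e_t$. Under Assumption 2.1, the joint cumulants of each order are absolutely summable, even with polynomial weights (Goto et al., 2025, Remark 2.1). Every cumulant of $S(J)$ is therefore $O(\#J)$, and
$$
\|S(J)\|_k\le C_k\sqrt{\#J}\quad(k\ge1),\qquad {\rm Cov}\,S(\{1,\dots,m\})=m\Sigma+O(1). \tag{A.1}
$$
The next lemma uses the blocking method of Berkes and Philipp (1979).

**Lemma A.1.** *Suppose Assumption 2.1, let $\epsilon\in(0,1)$, and put $\gamma=\epsilon/144$. For each $n$, one can define $e_1,\dots,e_n$ and a standard Brownian motion $B$ in $\mathbb R^r$ on one probability space so that w.o.p.*
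$$
\big|S(\{s+1,\dots,t\})-\Sigma^{1/2}\{B(t')-B(s')\}\big|\le n^{-\gamma}\sqrt{t-s}
$$
*for all integers $0\le s<t\le n$ with $t-s\ge n^\epsilon$, and all $s',t'\in[0,n]$ with $|s'-s|\le1$ and $|t'-t|\le1$.*

*Proof.* Let $m=\lfloor n^{\epsilon/4}\rfloor$, $q=\lceil\log^2n\rceil$ and $h=m(m+q)$. Divide time into blocks of length $m$, each followed by a gap of length $q$. Bundle $m$ consecutive blocks and their gaps into a *stretch* of length $h$. Let $\zeta_j$ be the block sums in the complete stretches.

Round each coordinate of $\zeta_j$ to the nearest point of $n^{-1}\mathbb Z\cap[-n,n]$. The rounded vector takes at most $Cn^{2r}$ values. An event $D$ determined by block $j$ satisfies
$$
{\rm E}\,|{\rm P}(D\mid\text{earlier blocks})-{\rm P}(D)|\le2\alpha(q).
$$
Summing over the values and over $j$, the joint law of the rounded vectors is within $Cn^{2r+1}\rho^q$ of the product law in total variation. We can thus construct i.i.d. copies $\zeta_j'$ of $\zeta_1$ that w.o.p. have the same rounded values as the $\zeta_j$. By (A.1), w.o.p. all coordinates lie in $[-n,n]$. Hence $\sum_j|\zeta_j-\zeta_j'|\le C$ w.o.p.

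Let $\Xi_i$ be the sum of the $\zeta_j'$ over stretch $i$. Then $\Xi_i/m$ is a normalized sum of $m$ i.i.d. vectors with bounded moments and covariance $\Sigma_m=\Sigma+O(1/m)$. Smooth a 1-Lipschitz test function with a Gaussian kernel of width $\lambda=m^{-1/6}$ and apply Lindeberg's replacement argument. This bounds the 1-Wasserstein distance from $\Xi_i/m$ to $N(0,\Sigma_m)$ by
$$
C(\lambda+\lambda^{-2}m^{-1/2})\le Cm^{-1/6}.
$$
Replacing $\Sigma_m$ by $h\Sigma/m^2$ adds $O(\sqrt{q/m})$, because the matrix square root is $\frac12$-Hölder.

Hence there are i.i.d. pairs $(\Xi_i,g_i)$ with $g_i\sim N(0,hI_r)$ such that $R_i=(\Xi_i-\Sigma^{1/2}g_i)/\sqrt h$ satisfies $\|R_i\|_1\le Cm^{-1/6}$. The $R_i$ are centered and have bounded moments, so
$$
\|R_i\|_2\le\|R_i\|_1^{1/3}\|R_i\|_4^{2/3}\le Cm^{-1/18}.
$$
Let $B$ be a Brownian motion with increment $g_i$ over stretch $i$.

Take an integer interval of length $\ell\ge n^\epsilon$. It contains at most $\ell/h$ complete stretches. For $k\ge4$, Rosenthal's inequality gives, for the sum over these stretches,
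$$
\Big\|\sqrt h\sum_iR_i\Big\|_k\le C_k\sqrt\ell\,\{m^{-1/18}+(h/\ell)^{1/4}\}.
$$
The gaps and incomplete stretches contain at most $\ell q/m+2h$ indices, and the incomplete stretches have total length at most $2h$. By (A.1), the whole discrepancy on the interval, apart from the terms $\zeta_j-\zeta_j'$, has $L^k$ norm at most $C_kn^{-2\gamma}\sqrt\ell$.

Since $k$ is arbitrary, Markov's inequality and a union bound over at most $n^2$ intervals show that w.o.p. all these discrepancies are at most $n^{-3\gamma/2}\sqrt\ell$. Finally, w.o.p. the oscillation of $B$ on every unit interval in $[0,n]$ is at most $\log n$. ∎

Now suppose $H_0$ and Assumptions 2.1 and 2.2. Let $\sigma^2>0$ be the largest eigenvalue of $\Pi\Sigma\Pi$, and put
$$
N(x)=|\Pi\Sigma^{1/2}x|/\sigma .
$$
This is a seminorm with $\max_{|x|=1}N(x)=1$. Sections A.2–A.5 use no other property of $N$.

Let $Z_0=B(n)/\sqrt n$, let $Z_1$ be an independent standard normal vector, and set
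$$
W(t)=B(bt)/\sqrt b+t(Z_1-Z_0)/\sqrt L,\qquad0\le t\le L.
$$
A Brownian bridge is independent of its endpoint. So $W$ is a standard Brownian motion *independent of $Z_0$*, and $W(L)=\sqrt LZ_1$. Extend $W$ independently beyond time $L$. For a window $I=(s,t]$, define
$$
X(I)=\frac{W(t)-W(s)}{\sqrt{t-s}},\qquad Y(I)=N\{X(I)\}.
$$

By Lemma A.1 there is an event $\mathcal G$ of probability $1-O(L^{-2})$ on which $|Z_0|,|Z_1|\le3\sqrt{\log L}$ and
$$
\begin{aligned}
\sqrt{T_n}/\sigma&=N(Z_0)+O(n^{-\gamma}),\\
\sqrt{(1-\ell/n)T_{n,\ell,t}}\big/\sigma&=N\big\{X(I)+\sqrt{|I|/L}\,(Z_0-Z_1)\big\}+O(n^{-\gamma}).
\end{aligned}\tag{A.2}
$$
The second line holds uniformly over $\ell\ge b$ and over windows $I\subset[0,L]$ such that the endpoints of $bI$ are within one of $t-1$ and $t-1+\ell$. Here we replaced $\sqrt\ell$ by $\sqrt{b|I|}$. This costs $O(b^{-1}\log n)$, because w.o.p. all the standardized increments involved are $O(\log n)$. Note that $n^{-\gamma}\le L^{-\gamma}=o(\omega)$.

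### A.2. High values of the window process

Let $Z$ be standard normal in $\mathbb R^r$ and put $\Psi(y)={\rm P}\{N(Z)>y\}$. This function is continuous and decreases strictly from one to zero on $[0,\infty)$. Define $y_v$ by $\Psi(y_v)=v$.

**Lemma A.2.** *As $y\to\infty$, $\log\Psi(y)\sim-y^2/2$ and $-\Psi'(y)/\Psi(y)\sim y$. Conditionally on $N(Z)>y$, $|Z|/y\to1$ in probability.*

*Proof.* We have $N(x)\le|x|$. A subgradient at a maximizer of $N$ on the unit sphere is a unit vector $g$ with $N(x)\ge g^\top x$ for all $x$. These two bounds give the first claim. They also give ${\rm P}\{|Z|>(1+\eta)y\}=o\{\Psi(y)\}$ for every $\eta>0$, which is the last claim.

Let $u=Z/|Z|$, and let $f$ and $\bar F$ be the density and tail of $|Z|$. Then
$$
\Psi(y)={\rm E}\,\bar F\{y/N(u)\},\qquad-\Psi'(y)={\rm E}\big[f\{y/N(u)\}/N(u)\big].
$$
The event $N(u)<1-\eta$ contributes $o\{\Psi(y)\}$ to both expectations. On its complement, the ratio of the integrands is $\{1+o(1)\}y/N(u)^2$, since $f(x)\sim x\bar F(x)$. Let $\eta\to0$. ∎

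Integrating the hazard rate gives $\Psi(y+x/y)/\Psi(y)\to e^{-x}$ for each real $x$. For $y\ge1$ and $x\ge0$, it gives
$$
\Psi(y+x/y)\le e^{-cx}\Psi(y),\qquad\Psi(y-x/y)\le Ce^{Cx}\Psi(y). \tag{A.3}
$$
Moreover, uniformly in $y\ge0$,
$$
\Psi(y\pm\omega)=\{1+o(1)\}\Psi(y)+O(L^{-2}). \tag{A.4}
$$
This follows from continuity for $y\le2$ and from the hazard rate for $2\le y\le3\sqrt{\log L}$. For larger $y$, both sides are $O(L^{-2})$.

Identify the window $(s,t]$ with the point $(s,t)$, and measure distances in the maximum norm. A set of windows is *hit* if $Y>y$ somewhere on it.

**Lemma A.3.** *Fix $M\ge1$ and let $y\ge1$. Let $\mathcal A$ and $\mathcal A'$ be sets of windows with lengths in $[1/2,M]$, each of diameter at most $y^{-2}$, at distance $d$ from each other. Then*
$$
{\rm P}(\mathcal A\text{ and }\mathcal A'\text{ are both hit})\le C\Psi(y)\exp\{-cy^2\min(d,1)\}.
$$

*Proof.* The correlation between corresponding coordinates of $X(I)$ and $X(J)$ is $\varrho(I,J)=|I\cap J|/\sqrt{|I||J|}$. Its square is $(1-|I\setminus J|/|I|)(1-|J\setminus I|/|J|)$. Hence $1-\varrho(I,J)$ is comparable to $\min\{{\rm dist}(I,J),1\}$.

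Fix $I\in\mathcal A$, put $Z=X(I)$, and write
$$
X(J)=\varrho(I,J)Z+D(J), \tag{A.5}
$$
where the process $D$ is independent of $Z$. Define
$$
m=y^2\inf_{J\in\mathcal A'}\{1-\varrho(I,J)\},\qquad\Delta=y\sup_{\mathcal A}|D|,\qquad\Delta'=y\sup_{\mathcal A'}|D|.
$$
Then $m\ge cy^2\min(d,1)$. We have ${\rm E}|D(J)-D(J')|^2\le C\,{\rm dist}(J,J')$ and ${\rm E}|D(J)|^2\le2r\{1-\varrho(I,J)\}$. Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007) therefore give
$$
{\rm P}(\Delta>x)\le Ce^{-cx^2},\qquad{\rm P}(\Delta'>x)\le Ce^{-cx^2/(1+m)}. \tag{A.6}
$$

A hit on $\mathcal A$ requires $N(Z)>y-\Delta/y$. If $N(Z)\le y+m/(2y)$, then $\varrho(I,J)N(Z)\le y-m/(2y)$ on $\mathcal A'$, so a hit on $\mathcal A'$ requires $\Delta'>m/2$. By (A.3), the probability of both hits is at most
$$
\Psi\{y+m/(2y)\}+C\Psi(y)\,{\rm E}\big[e^{C\Delta};\,\Delta'>m/2\big].
$$
This is at most $C\Psi(y)e^{-cm}$, by (A.3), (A.6) and the Cauchy–Schwarz inequality. ∎

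Let $B_1,B_2$ be scalar standard Brownian motions and $\mathcal E$ a unit exponential variable, all independent. Put
$$
V(s,t)=B_1(s)+B_2(t)-\frac{s+t}2,\qquad \mathcal H(K)={\rm E}\exp\sup_{0\le t\le K}\{\sqrt2B_1(t)-t\}.
$$
The Pickands constant of index one equals one, that is, $\mathcal H(K)/K\to1$ as $K\to\infty$ (Piterbarg, 1996).

**Lemma A.4.** *Fix $K>0$ and let $I_{s,t}=(s/y^2,\,1+t/y^2]$ for $s,t\in[0,K]$. As $y\to\infty$:*

*(a) Conditionally on $Y(I_{0,0})>y$, the field $y\{Y(I_{s,t})-y\}$ converges weakly in $C([0,K]^2)$ to $\mathcal E+V(s,t)$.*

*(b) The segment $\{I_{t,t}\}$ is hit with probability $\sim\mathcal H(K)\Psi(y)$. The square $\{I_{s,t}\}$ is hit with probability $\sim\mathcal H(K/2)^2\Psi(y)$.*

*Proof.* Use (A.5) with $I=(0,1]$. We have $\varrho(I,I_{s,t})=1-(s+t)/(2y^2)+O(y^{-4})$ and
$$
\sqrt{|I_{s,t}|}\,D(I_{s,t})=\{W(1+t/y^2)-W(1)\}-\{W(s/y^2)-sW(1)/y^2\}.
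$$
Thus $yD$ converges weakly to the sum of two independent Brownian motions in $\mathbb R^r$, one in $s$ and one in $t$.

Fix $x\ge0$ and condition on $N(Z)>y-x/y$, an event of probability $\sim e^x\Psi(y)$. By Lemma A.2, $y\{N(Z)-y\}$ converges in law to $\mathcal E-x$, and $|Z|/y\to1$ in probability.

A subgradient $g$ of $N$ at $z\ne0$ satisfies $|g|\le1$ and $g^\top z=N(z)$. Hence
$$
\big|g-z/|z|\big|^2\le2-2N(z)/|z|.
$$
So all subgradients at points within distance one of $Z$ are uniformly within $o_p(1)$ of $u=Z/|Z|$. Since $X(I_{s,t})-Z=O_p(1/y)$, it follows that, uniformly in $s$ and $t$,
$$
y\{Y(I_{s,t})-N(Z)\}=y\,u^\top D(I_{s,t})-(s+t)/2+o_p(1).
$$
By rotation invariance, $u^\top D$ is independent of $Z$. The conditional limit of the field is therefore $\mathcal E-x+V$. The case $x=0$ is (a).

For (b), this limit shows that
$$
{\rm P}\{\text{hit},\ N(Z)>y-x/y\}/\Psi(y)\to{\rm E}\min(e^x,e^{\sup V}),
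$$
where the supremum is over the segment or the square. A hit with $N(Z)\le y-x/y$ has probability at most $C\Psi(y){\rm E}[e^{C\Delta};\Delta>x]$. Here $\Delta=y\sup|D(I_{s,t})|$ satisfies (A.6) with constants depending on $K$. Let $x\to\infty$. The limit ${\rm E}e^{\sup V}$ equals $\mathcal H(K)$ for the segment and $\mathcal H(K/2)^2$ for the square. ∎

We also use the Gaussian correlation inequality (Royen, 2014). It states that a centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Since $N$ is a seminorm, approximation by finite sets of windows gives
$$
{\rm P}(\text{none of }\mathcal A_1,\dots,\mathcal A_k\text{ is hit})\ge\prod_{j=1}^k\{1-{\rm P}(\mathcal A_j\text{ is hit})\}. \tag{A.7}
$$

### A.3. The proportion of windows above a level

Write $Y(t)=Y((t,t+1])$. This process is stationary and 1-dependent. Define
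$$
F(y)=\frac1{L-1}\int_0^{L-1}\mathbb I\{Y(t)>y\}\,dt.
$$

**Lemma A.5.**

*(a) For large $L$, $0<\eta<1$ and $\delta\le v<1$,*
$$
{\rm P}\{F(y_v)\le(1-\eta)v\}\le2e^{-c\eta^2\sqrt{v/\delta}},\qquad{\rm P}\{F(y_v)>(1+\eta)v\}\le C\eta^{-2}\sqrt{\delta/v}.
$$

*(b) Fix $\nu,s>0$, and let $\kappa>0$ solve $\kappa^2+\kappa=s$. With $y=y_{\nu\delta}$, as $L\to\infty$,*
$$
{\rm E}\,e^{-sF(y)/\delta}\to e^{-\nu\kappa/(1+\kappa)},\qquad\liminf{\rm P}\{F(y)=0\}\ge e^{-\nu}.
$$

*Proof.* (a) Cut $[0,L-1]$ into an even number of equal pieces with lengths in $[1,2]$. Let $\chi_j$ be the time spent above $y_v$ in piece $j$. Then ${\rm E}\chi_j\ge v$ and
$$
{\rm E}\chi_j^2\le\frac{Cv}{1+y_v^2}\le\frac{Cv}{\log(e/v)}.
$$
The first inequality follows from Lemma A.3 if $y_v\ge1$, and from $\chi_j\le2$ otherwise.

The $\chi_j$ with indices of the same parity are independent. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ shows that independent nonnegative variables satisfy
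$$
{\rm P}\Big\{\sum(\chi_j-{\rm E}\chi_j)\le-x\Big\}\le\exp\Big\{-x^2\Big/\Big(2\sum{\rm E}\chi_j^2\Big)\Big\}.
$$
Apply this bound and Chebyshev's inequality to each parity. We obtain both claims with $Lv\log(e/v)$ in place of $\sqrt{v/\delta}$. For large $L$, the minimum of $\sqrt v\log(e/v)$ over $[\delta,1]$ is at $\delta$. Hence $Lv\log(e/v)\ge\frac12\sqrt{v/\delta}$.

(b) Here $y^2\sim2\log L$, so $Ly^2\Psi(y)\to\nu$. Put $\mathcal L(w)=y^2\int_0^w\mathbb I\{Y(t)>y\}\,dt$. Differentiating $e^{-s\{\mathcal L(w)-\mathcal L(t)\}}$ in $t$ and using stationarity gives
$$
{\rm E}\{1-e^{-s\mathcal L(w)}\}=sy^2\Psi(y)\int_0^w{\rm E}\{e^{-s\mathcal L(t)}\mid Y(0)>y\}\,dt. \tag{A.8}
$$

Fix $t>0$ and condition on $Y(0)>y$. By Lemma A.4(a), $\mathcal L(K/y^2)$ converges in law to $\int_0^K\mathbb I\{\mathcal E+V(u,u)>0\}\,du$, because the limit process spends no time at zero. By Lemma A.3, the conditional mean of $\mathcal L(t)-\mathcal L(K/y^2)$ is at most $Ce^{-cK}+o(1)$. Hence $\mathcal L(t)$ converges conditionally in law to
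$$
\Theta=\int_0^\infty\mathbb I\{\mathcal E+V(u,u)>0\}\,du.
$$

The process $V(u,u)$ has generator $g\mapsto g''-g'$ and tends to $-\infty$. Define
$$
g(x)=\frac{e^{-\kappa x}}{1+\kappa}\quad(x\ge0),\qquad g(x)=1-\frac{\kappa e^x}{1+\kappa}\quad(x\le0).
$$
This function is bounded and $C^1$, tends to one at $-\infty$, and solves $g''-g'=s\,\mathbb I\{x>0\}g$ away from zero. Itô's formula and bounded convergence give ${\rm E}(e^{-s\Theta}\mid\mathcal E)=g(\mathcal E)$, so ${\rm E}e^{-s\Theta}=(1+\kappa)^{-2}$. For fixed $w$, (A.8) now yields
$$
{\rm E}\{1-e^{-s\mathcal L(w)}\}\sim\frac{w\nu}{L}\cdot\frac{\kappa}{1+\kappa}.
$$

Divide $[0,L-1]$ into intervals of length $w$ separated by unit gaps. Their contributions to $\mathcal L(L-1)$ are i.i.d., so the Laplace transform of their sum tends to $\exp\{-\frac{w}{w+1}\frac{\nu\kappa}{1+\kappa}\}$. The mean of the remaining contribution tends to $\nu/(w+1)$. Let $w\to\infty$ and use $F(y)/\delta=\{1+o(1)\}\mathcal L(L-1)$. This proves the first claim.

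For the second claim, cover $[0,L-1]$ by $\lceil Ly^2/K\rceil$ segments of length $K/y^2$. Lemma A.4(b) and (A.7) give $\liminf{\rm P}\{F(y)=0\}\ge\exp\{-\nu\mathcal H(K)/K\}$. Let $K\to\infty$. ∎

### A.4. Proof of Theorem 2.1

Suppose $H_0$. Divide $[0,L-1]$ into $n-b+1$ equal intervals. A point $s$ in the $t$-th interval satisfies $|bs-(t-1)|\le1$. By (A.2), on $\mathcal G$ and for large $n$,
$$
F\{N(Z_0)+\omega\}\le p_n\le F\{N(Z_0)-\omega\}.
$$
Let $Q_\varphi=\inf\{y\ge0:F(y)\le\varphi\}$, which is independent of $Z_0$. Since $F$ is nonincreasing and right-continuous, on $\mathcal G$ we have
$$
N(Z_0)\ge Q_\varphi+\omega\ \Longrightarrow\ p_n\le\varphi\ \Longrightarrow\ N(Z_0)\ge Q_\varphi-\omega. \tag{A.9}
$$
By (A.4), uniformly in $\varphi$,
$$
{\rm P}(p_n\le\varphi)=\{1+o(1)\}\Gamma(\varphi)+O(L^{-2}),
$$
where
$$
\Gamma(\varphi)={\rm E}\Psi(Q_\varphi)=\int_0^1{\rm P}\{F(y_v)\le\varphi\}\,dv.
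$$
Since $G_n\ge\delta\gg L^{-2}$, it suffices to prove $\Gamma(\varphi_n)\sim G_n(\varphi_n)$ for every sequence $\varphi_n\in[0,1]$. Passing to subsequences, we may assume that $\varphi_n/\delta$ converges in $[0,\infty]$.

*Infinite limit.* By (2), $G_n(\varphi_n)\sim\varphi_n$. Fix $\eta\in(0,1)$. The first bound in Lemma A.5(a) gives $\Gamma(\varphi_n)\le\varphi_n/(1-\eta)+O(\delta)$. With $v=\varphi_n/(1+\eta)$, monotonicity and the second bound give
$$
\Gamma(\varphi_n)\ge v\,{\rm P}\{F(y_v)\le\varphi_n\}=\{1-o(1)\}v.
$$
Let $\eta\to0$.

*Finite limit.* The function $U_n(x)=\Gamma(\delta x)/\delta$ is the distribution function of a measure on $[0,\infty)$. Its Laplace transform is
$$
\int_0^{1/\delta}{\rm E}\exp\{-sF(y_{\nu\delta})/\delta\}\,d\nu.
$$
For $\nu\ge1$, Lemma A.5(a) bounds the integrand by $e^{-s\nu/2}+2e^{-c\sqrt\nu}$. By Lemma A.5(b) and dominated convergence, the transform tends to
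$$
\frac{1+\kappa}{\kappa}=1+\frac1{2s}+\frac{\sqrt{s+1/4}}{s}. \tag{A.10}
$$

Let $U(x)={\rm E}(\sqrt x+\sqrt2\,\xi)_+^2$ for $x\ge0$. The corresponding measure has an atom $U(0)=1$ at zero and density
$$
U'(x)=\Phi\big(\sqrt{x/2}\big)+\frac{e^{-x/4}}{\sqrt{\pi x}}.
$$
The two terms have Laplace transforms
$$
\frac1{2s}+\frac1{4s\sqrt{s+1/4}}\qquad\text{and}\qquad\frac1{\sqrt{s+1/4}}.
$$
So (A.10) is the transform of $U$.

Convergence of Laplace transforms for all $s>0$ implies convergence of the distribution functions at continuity points (Feller, 1971, Section XIII.1, Theorem 2a). Thus $U_n(x)\to U(x)$ for $x>0$, and hence $\limsup U_n(0)\le1$. Fatou's lemma and Lemma A.5(b) give
$$
\liminf U_n(0)\ge\int_0^\infty e^{-\nu}\,d\nu=1.
$$
The $U_n$ are monotone and $U$ is continuous on $[0,\infty)$, so the convergence is locally uniform there. Since $G_n(\delta x)=\delta U(x)$, this proves (1).

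*The alternative.* By (A.1) and a union bound, w.o.p. every average of the $e_t$ over a window of length at least $b$ has norm at most $b^{-1/4}$. On this event, under $H_1$ and uniformly in $b\le\ell<n$ and $t$,
$$
T_n\sim n|\psi|^2,\qquad T_{n,\ell,t}\sim\frac{\ell}{1-\ell/n}|\psi|^2. \tag{A.11}
$$
Hence w.o.p. $T_{n,\ell,t}<T_n$ for all $b\le\ell\le\beta n$, for any fixed $\beta<1/2$. In particular, $p_n=0$ w.o.p. ∎

*Proof of Remark 2.4.* Under $H_1$, use (A.11). Under $H_0$, Lemma A.1 gives $T_n\le\log^2n$ w.o.p. The $\lfloor L\rfloor\ge n^\epsilon/2$ disjoint windows have independent Brownian approximations, so w.o.p. one of them has $T_{n,b,t}\ge\sigma^2$. The rule then does not reject. ∎

### A.5. Proof of Theorem 2.2

Put $\delta_*=1/(L\log^2L)$ and
$$
Q^*=\sup\{Y(I):I\subset[0,L],\ |I|\ge1\}.
$$
Call a window *long* if its length is at least $L/\log^4L$.

**Lemma A.6.** *Fix $\nu>0$ and $\eta\in(0,1)$.*

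*(a) $\liminf{\rm P}(Q^*\le y_{\nu\delta_*})\ge e^{-\nu}$.*

*(b) With probability tending to one, $Y(I)\le\eta\sqrt{\log L}$ for all long windows $I\subset[0,L]$.*

*(c) There is $w>1$ such that, for all large $y$, the set of windows in $[0,w]$ of length at least one is hit with probability at least $(1-\eta)wy^4\Psi(y)/4$.*

*Proof.* Fix $\theta>1$ and $K>4$. For $j\ge0$, let *band $j$* be the set of windows with lengths in $[\theta^j,\theta^{j+1}]$. For this band, tile the $(s,t)$-plane by squares of side $K\theta^j/y^2$.

For large $y$, the lower left corner of a tile that meets the band is a window of length at least $\theta^{j-1}$. By Brownian scaling and Lemma A.4(b), such a tile is hit with probability at most $\{1+o(1)\}\mathcal H(\theta K/2)^2\Psi(y)$, uniformly in $j$. The number of tiles needed to cover the part of the band with $0\le s\le L$ is at most
$$
\Big(\frac{Ly^2}{K\theta^j}+1\Big)\Big(\frac{(\theta-1)y^2}{K}+3\Big)=\{1+o(1)\}\frac{(\theta-1)Ly^4}{\theta^jK^2},
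$$
uniformly over $\theta^j\le L$. The hit probabilities of the tiles of all bands $j\ge j_0$ therefore sum to at most
$$
\{1+o(1)\}\,\theta^{1-j_0}K^{-2}\mathcal H(\theta K/2)^2\,Ly^4\Psi(y). \tag{A.12}
$$

For (a), take $j_0=0$ and $y=y_{\nu\delta_*}$, so that $Ly^4\Psi(y)\to4\nu$. Apply (A.7), and then let $K\to\infty$ and $\theta\to1$.

For (b), take $y=\eta\sqrt{\log L}$ and the largest $j_0$ with $\theta^{j_0}\le L/\log^4L$. Then (A.12) is $O\{\Psi(y)\log^6L\}$, which tends to zero.

For (c), fix $M=\theta^{j_1}$ with $j_1\ge1$ an integer, and fix $w>M$. For each $j<j_1$, keep the tiles that lie inside band $j$ and inside $\{0\le s\le w-M\}$. They have disjoint interiors, and their total number is
$$
\{1+o(1)\}\,\theta(1-1/M)(w-M)y^4/K^2.
$$
Shrink each tile about its center by the factor $1-K^{-1/2}$. The shrunken tiles are at mutual distance at least $\sqrt K/y^2$. Each is hit with probability at least
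$$
\{1+o(1)\}\,\mathcal H\{(K-\sqrt K)/(2\theta)\}^2\,\Psi(y).
$$

Cut the shrunken tiles along the grid of mesh $y^{-2}$. This gives $O(y^4)$ pieces, at most one in each grid cell. By Lemma A.3, the sum over distinct tiles of the probability that both are hit is at most
$$
Cy^4\Psi(y)\Big\{\sum_{i\ge\sqrt K-2}ie^{-ci}+y^4e^{-cy^2}\Big\},
$$
where $c$ and $C$ do not depend on $K$. Apply Bonferroni's inequality and let $K\to\infty$. The hit probability in (c), divided by $y^4\Psi(y)$, then has lower limit at least
$$
(1-1/M)(w-M)/(4\theta).
$$
Choose $\theta$ close to one, then $M$ large, and then $w$ large. ∎

*Lower bound in (4).* Choose $\eta>0$ with $2\eta+\sqrt\beta<\sqrt{1-\beta}$. Let $\mathcal B$ be the event that the conclusion of Lemma A.6(b) holds and $Q^*\ge\sqrt{\log L}$. This event is independent of $Z_0$. Its probability tends to one, because there are $\lfloor L\rfloor$ independent unit windows and $\Psi(\sqrt{\log L})=L^{-1/2+o(1)}$.

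Suppose that $\mathcal G$ and $\mathcal B$ occur and that $N(Z_0)\ge Q^*+\omega$. For $b\le\ell\le\beta n$, apply (A.2) with $bI=(t-1,t-1+\ell]$.

- If $I$ is not long, then $\sqrt{T_{n,\ell,t}}/\sigma\le Q^*+O(\log^{-3/2}L)$.
- If $I$ is long, use $N(Z_1)=Y((0,L])\le\eta\sqrt{\log L}\le\eta N(Z_0)$ to obtain
$$
\sqrt{T_{n,\ell,t}}/\sigma\le\frac{2\eta+\sqrt\beta}{\sqrt{1-\beta}}N(Z_0)+o(1).
$$

In both cases $T_{n,\ell,t}<T_n$ for large $n$, so $\Omega_n$ occurs. By (A.4),
$$
{\rm P}(\Omega_n)\ge\{1+o(1)\}\int_0^1{\rm P}(Q^*\le y_v,\ \mathcal B)\,dv-O(L^{-2}).
$$
Substitute $v=\nu\delta_*$. Lemma A.6(a) and Fatou's lemma give ${\rm P}(\Omega_n)\ge\{1+o(1)\}\delta_*$.

This argument used (A.2) only for windows with integer endpoints on the original time scale. For i.i.d. Gaussian errors, (A.2) holds for those windows with no error term and for every $b\ge1$. This proves Remark 2.3.

*Upper bound in (4).* Fix $\eta\in(0,1)$ and take $w$ from Lemma A.6(c). Let $Q'$ be the supremum of $Y$ over windows of length at least one that lie in one of the intervals $[(i-1)w,iw]$, $1\le i\le\lfloor L/w\rfloor$.

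For such a window $I$, rounding the endpoints of $bI$ outwards gives an integer window with length in $[b,bw+2]$. By (A.2), $N(Z_0)\ge Q'-\omega$ on $\Omega_n\cap\mathcal G$. Hence
$$
{\rm P}(\Omega_n)\le\{1+o(1)\}\int_0^1{\rm P}(Q'\le y_v)\,dv+O(L^{-2}).
$$
By independence and Lemma A.6(c), there is a constant $v_0>0$ such that
$$
{\rm P}(Q'\le y_v)\le\exp\{-(1-\eta)\lfloor L/w\rfloor\,w\,y_v^4v/4\},\qquad v\le v_0.
$$
By monotonicity, the range $v>v_0$ contributes $O(e^{-cL})$ to the integral.

For $v=\nu\delta_*$, the exponent tends to $-(1-\eta)\nu$. For $\delta_*\le v\le v_0$, its modulus is at least $cLv\log^2(e/v)\ge c\sqrt\nu$. This is because $\sqrt v\log^2(e/v)$ is smallest on $[\delta_*,1]$ at $\delta_*$ when $L$ is large. Dominated convergence gives $\limsup{\rm P}(\Omega_n)/\delta_*\le1/(1-\eta)$. Letting $\eta\to0$ completes the proof of (4).

*Consequences.* The claim under $H_1$ follows from (A.11). A test in class (a) rejects on $\Omega_n$. A test in class (b) rejects on $\Omega_n$ with a nonrandom probability $\pi_n$, and consistency forces $\pi_n\to1$. The lower bounds now follow from (4).

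The test that rejects exactly on $\Omega_n$ is consistent and belongs to class (b). It also belongs to class (a): select the block length with the largest $p$-value and use the level $1/n$. ∎

### A.6. Proof of Theorem 2.3

By (A.11), w.o.p. every set of areas with unequal effects has $p$-value zero. Also, w.o.p. all sample means are within $b^{-1/4}$ of their expectations, so the largest gap in such a set falls between true clusters. On this event the procedure reaches every true cluster, and it errs exactly when one of them is rejected.

By Theorem 2.1, each of the $k$ clusters with two or more areas is rejected with probability $\sim G_n(\varphi_n)$. Put $g=\varphi_n+\tau_n$. By (2) and Bonferroni's inequalities, it remains to show that two distinct clusters $\mathcal C_1$ and $\mathcal C_2$ are both rejected with probability $o(g)$.

Let $\Pi_i$ be the projection onto the vectors supported on $\mathcal C_i$ whose coordinates sum to zero. Define $N_i$, $\Psi_i$ and $Q_i=Q_{\varphi_n}$ as before, with $\Pi_i$ in place of $\Pi$ and with the same $W$ and $Z_0$.

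A unit vector $x$ with $N_i(x)=1$ is a leading eigenvector of $\Sigma^{1/2}\Pi_i\Sigma^{1/2}$, so it lies in $\Sigma^{1/2}{\rm range}(\Pi_i)$. These two subspaces meet only at zero, because the ranges are orthogonal and $\Sigma$ is invertible. By compactness, there is $\vartheta\in(0,1)$ such that
$$
\min\{N_1(x),N_2(x)\}\le\vartheta|x|\qquad\text{for all }x. \tag{A.13}
$$

Let $v_1=g\log(1/g)$ and define $x_i$ by $\Psi_i(x_i)=v_1$. Then $x_i^2\sim2\log(1/g)$ and $v_1/\delta\to\infty$, and eventually $\varphi_n\le v_1/2$. By (A.9), (A.4) and Lemma A.5(a),
$$
\begin{aligned}
{\rm P}(\mathcal C_i\text{ is rejected},\ Q_i\le x_i)&\le C\,{\rm E}\{\Psi_i(Q_i);\,Q_i\le x_i\}+O(L^{-2})\\
&\le C\int_0^\infty\exp\big\{-c\sqrt{\max(v,v_1)/\delta}\big\}\,dv+O(L^{-2})=o(\delta).
\end{aligned}
$$

Suppose instead that both clusters are rejected, that $Q_i>x_i$ for $i=1,2$, and that $\mathcal G$ occurs. Then (A.9) and (A.13) give
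$$
|Z_0|\ge\{\min(x_1,x_2)-\omega\}/\vartheta .
$$
This event has probability $g^{1/\vartheta^2+o(1)}=o(g)$. ∎
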